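# ON THE STABILITY OF MULTI-BRANCH NETWORKS AT ALL INPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-branch blocks replace one wide network by many narrow ones. The existing stability theorem for these blocks treats one input at a time, and its guarantee weakens as branches are added. We prove a two-sided bound on the output norm that holds at all inputs simultaneously, for arbitrary aggregation weights. For $C$ equally weighted ReLU branches of width $m$ and depth $b$ on $\mathbb R^p$, the expected worst-case distortion has order exactly $\sqrt{(p+b)/(mC)}+p/(mC)$, provided that $m\ge b\log(eC)$ and the output dimension is at least $mC$. In this range, total width $mC$ of order $(p+b)/\epsilon^2$ is necessary and sufficient for accuracy $\epsilon$, even if every branch is far narrower than the input. The upper bound extends to all depths, widths and output dimensions.

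## 1 INTRODUCTION

Architectures such as ResNeXt (Xie et al., 2017) pass an input through many narrow branches and add the results. A basic requirement at initialization is that the block preserve the size of its input. Theorem 1 of Anonymous (n.d.) states that a block $\mathcal N$ with aggregation weights $\alpha$ satisfies

$$\|\mathcal N(x)\|\in(1\pm\epsilon)\|\alpha\|\|x\| \tag{1}$$

at a fixed input $x$, with probability $1-O(bC)e^{-\Omega(m\epsilon^2/b)}$. This motivates their STAM aggregation, $\alpha_k=1/\sqrt C$.

Their proof requires every branch to be stable, so it gains nothing from averaging over branches. It also cannot cover all inputs when $m<p$, since each branch then vanishes on a subspace of dimension at least $p-m$. Finally, the statement needs a condition on the output dimension $d$. For fixed $b,C,d$ and $m\to\infty$, the squared ratio in (1) converges in law to $\chi_d^2/d$.

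In this paper, we study when (1) holds for every $x$ with one draw of the weights. Our contributions are the following.

- We bound the worst-case distortion for all dimensions and all aggregation weights. For branches of depth at most their width, the leading term depends on $p+b$, has no logarithmic factor, and decreases with the effective number of branches.
- We prove matching lower bounds when $m\ge b\log(eC)$ and $d\ge mC$. Up to a constant, the first condition is already needed for the earlier probability bound to be nontrivial.
- We give a method for passing from one trajectory to a ball of trajectories at a cost that depends on the depth only through $b/m$.

### 1.1 Related Work

At a fixed input, the norm in one branch is governed by $b/m$ (Allen-Zhu et al., 2018; Hanin & Nica, 2020). Littwin et al. (2020) use the fact that averaging $C$ branches divides the variance of a kernel entry by $C$.

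Results covering all inputs concern single networks. Arpit & Bengio (2019) state a bound that requires width of order $pb^2/\epsilon^2$, up to logarithms, for total error $\epsilon$. Work on generative priors also adds up errors layer by layer (Hand & Voroninski, 2017; Daskalakis et al., 2020; Cocola, 2022). Related uniform estimates on Lipschitz constants and input recovery hold at widths of about $p^4b$ (Buchanan et al., 2020), $pb^6$ (Dirksen et al., 2025) and $pb^3$ (Matzberger & Prochno, 2026). These works control more than norms, but their width conditions multiply dimension by depth. We know of no earlier sharp uniform bound for sums of deep branches.

Several ideas in our proof have precedents. Matzberger & Prochno (2026) exploit the correlated changes in length of two nearby trajectories, and Lemma 3 is an exponential form of that observation. Daskalakis et al. (2020) detect bad inputs by random test points in non-spherical neighborhoods. Bounding the number of distinguishable orbits by volume growth goes back to Ruelle (1978). We also use the sign symmetry of ReLU gates (Hanin & Nica, 2020), the contraction argument of Ledoux & Talagrand (1991), and chaining with truncation in the spirit of Ossiander (1987).

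## 2 Model Description and Notations

We use the model of Anonymous (n.d.). Let $b\ge2$, $\alpha\in\mathbb R^C\setminus\{0\}$ and $\phi=\max\{0,\cdot\}$. For $x\in\mathbb R^p$, set

$$\mathcal N(x)=\sum_{k=1}^C\alpha_kW_b^kh^k(x),\qquad h^k(x)=\phi(W_{b-1}^k\cdots\phi(W_1^kx)).$$

- For $l<b$, the matrix $W_l^k$ has $m$ rows and $N(0,2/m)$ entries.
- The matrix $W_b^k$ has $d$ rows and $N(0,1/d)$ entries. All entries of all matrices are independent.

Put $a_k=\alpha_k^2/\|\alpha\|^2$, $Z_k(x)=\|h^k(x)\|^2$ and $S(x)=\sum_ka_kZ_k(x)$. The worst-case distortions before and after the output layer are

$$\Delta_{\rm hid}=\sup_{\|x\|=1}|S(x)-1|,\qquad \Delta=\sup_{\|x\|=1}\left|\frac{\|\mathcal N(x)\|^2}{\|\alpha\|^2}-1\right|.$$

By homogeneity, $\Delta\le\epsilon$ implies (1) for all $x$.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $|a|_r$ for the $\ell_r$ norm, and $\|X\|_{L^r}=(\mathbb E|X|^r)^{1/r}$. The letters $c,K$ denote positive absolute constants, and **$K_*$ denotes a factor of the form $Ke^{Kb/m}$**. All three may change from line to line. Finally,

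$$\nu=\max\{1,m/b\},\qquad q=8\nu .$$

## 3 Uniform Stability of Multi-branch Feedforward Network

### 3.1 Forward process at all inputs

Our main result has no restriction on the dimensions. When $b\le m$, the factor $K_*$ is bounded by an absolute constant.

**Theorem 1.** *For $1\le t\le2\nu$, let*

$$\mathcal R_t=|a|_2\sqrt{\frac{p+bt}{m}}+|a|_q\,\frac pm .$$

*Then*

$$\|\Delta_{\rm hid}\|_{L^t}\le K_*\mathcal R_t,\qquad \|\Delta\|_{L^t}\le K_*\left(\mathcal R_t+\sqrt{\frac{p+t}d}+\frac{p+t}d\right).$$

*Proof.* We chain over the input sphere and stop the chain for each branch at a scale set by its weight. The one-branch estimates are stated in Section 4, and the argument is in Appendix A.2. $\square$

**Remark 1.** Let $b\le m$ and $0<\epsilon<1$, and suppose that $|a|_2\sqrt{p/m}+|a|_qp/m+\sqrt{p/d}\le c\epsilon$. By Markov's inequality, (1) holds for all $x$ with probability at least $1-e^{1-t}$, where

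$$t=c\min\left\{\frac{m\epsilon^2}{b|a|_2^2},\ \frac mb,\ d\epsilon^2\right\}.$$

The earlier prefactor $bC$ has disappeared, and $m\epsilon^2/b$ is multiplied by $|a|_2^{-2}$, which equals $C$ for STAM. For a single input, restrict the network to a line. Then $p=1$, and the side condition is unnecessary because the terms containing $t$ dominate.

We next turn to lower bounds.

**Theorem 2.** *The following hold for every $\alpha\neq 0$.*

1. *If $b\le m$, then $\mathbb E\Delta\ge\mathbb E\Delta_{\rm hid}\ge c\big(|a|_2\sqrt{(p+b)/m}+|a|_\infty p/m\big)$.*
2. *Always $\mathbb E\Delta\ge c/\sqrt d$. If $b=2$, then $\mathbb E\Delta\ge c(\sqrt{p/d}+p/d)$.*
3. *For each $x$, $\mathbb E\|\mathcal N(x)\|\le\sqrt C\,e^{-cb/m}\|\alpha\|\|x\|$.*

*Proof.* Averaging over $x$ and $-x$ reduces the terms in $p$ to Gaussian quadratic forms. The details are in Appendix A.3. $\square$

**Remark 2.** If $m\ge b\log(eC)$, then $|a|_q\le C^{1/q}|a|_\infty\le e^{1/8}|a|_\infty$. The two theorems then give

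$$\mathbb E\Delta_{\rm hid}\asymp|a|_2\sqrt{\frac{p+b}m}+|a|_\infty\frac pm . \tag{2}$$

The same holds for $\mathbb E\Delta$ when $d\ge mC$, because $|a|_2^2$ and $|a|_\infty$ are at least $1/C$. Theorem 1 with $t=2$ and the Paley–Zygmund inequality show that the lower bound also holds with probability at least $c$.

### 3.2 Understanding the Trade-off between Width and Branches

For STAM, the right side of (2) is $\sqrt{(p+b)/(mC)}+p/(mC)$. Once $m\ge b\log(eC)$, the block therefore has the same order of distortion as one network of width $mC$, although it has $C$ times fewer weights between hidden layers.

Some restriction on $C$ is needed in (2). Fix $m$, take $b=3$ and STAM, and let $p=C\to\infty$. Choose $k$ to maximize $\|\phi(W_2^ke_1)\|$. Let $x$ be the normalized component of the first row of $W_1^k$ orthogonal to its other rows. Then

$$S(x)\ge \frac{2\chi^2_{p-m+1}}{mC}\max_k\|\phi(W_2^ke_1)\|^2\longrightarrow\infty$$

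in probability, while the right side of (2) stays bounded.

Branches can also compensate for depth exceeding width, at an exponential price. For STAM with $p\le m\le b$, Theorem 1 gives $\mathbb E\Delta_{\rm hid}\le e^{Kb/m}/\sqrt C$. By Theorem 2(3), stability does require $\log C$ to grow linearly in $b/m$.

## 4 Forward Process of One Branch

We drop the index $k$. Call a random variable $Y\ge0$ *light* if $\mathbb Ee^Y\le K_*$. The next result collects the effect of depth in one multiplier $\Gamma$ shared by all inputs.

**Proposition 1.** *There is a random variable $\Gamma\ge1$, depending only on $W_2,\dots,W_{b-1}$, with the following properties.*

*(a) $\|\Gamma\|_{L^q}\le K_*$, and $Z(x)\le\Gamma\|W_1x\|^2$ for all $x$.*

*(b) For fixed unit vectors with $\|x-x'\|\le\delta$, there is a light $Y$ such that*

$$|Z(x)-Z(x')|\le K\Gamma\big(\sqrt{\delta Y/m}+Y/m\big).$$

*Moreover, $\|Z(x)-Z(x')\|_{L^4}\le K_*\sqrt{\delta/m}$.*

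*(c) For a fixed unit vector $x$ and $0<\rho\le1$, there are $O=O(x,\rho)\ge0$ and a light $Y$ such that*

$$|Z(x')-Z(x)|\le O+4\Gamma\rho^{-2}\|W_1(x'-x)\|^2\quad\text{for all }x',$$

$$O\le K\Gamma(\rho^{1/6}+Y/m),\qquad\|O\|_{L^4}\le K_*\rho^{1/6}.$$

*Proof.* ReLU layers contract angles, which keeps the logarithmic norms of two trajectories close. To cover all inputs, we run a trajectory with a random start and slightly noisy gates. It follows any prescribed trajectory whose norm stays bounded below, with a probability controlled by a determinant. The full proof is in Appendix B. $\square$

## 5 Conclusion

We have extended forward stability of multi-branch networks from one input to all inputs and found the exact order (2) of the distortion. Some questions remain. The terms in $p/d$ are shown to be necessary only for $b=2$ and may improve with depth. We have not found the best constant in $e^{Kb/m}$, and we make no uniform claim about the backward process.

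## REFERENCES

Z. Allen-Zhu, Y. Li, and Z. Song. A convergence theory for deep learning via over-parameterization. arXiv:1811.03962, 2018.

Anonymous. On the stability of multi-branch network. Manuscript under double-blind review, n.d.

D. Arpit and Y. Bengio. The benefits of over-parameterization at initialization in deep ReLU networks. arXiv:1901.03611, 2019.

S. Buchanan, D. Gilboa, and J. Wright. Deep networks and the multiple manifold problem. arXiv:2008.11245, 2020.

Y. Cho and L. Saul. Kernel methods for deep learning. In *NeurIPS*, 2009.

J. Cocola. Signal recovery with non-expansive generative network priors. arXiv:2204.13599, 2022.

C. Daskalakis, D. Rohatgi, and M. Zampetakis. Constant-expansion suffices for compressed sensing with generative priors. arXiv:2006.04237, 2020.

S. Dirksen, P. Finke, P. Geuchen, D. Stöger, and F. Voigtlaender. Optimal estimates for the $\ell^p$-Lipschitz constants of deep random ReLU neural networks. arXiv:2506.19695, 2025.

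P. Hand and V. Voroninski. Global guarantees for enforcing deep generative priors by empirical risk. arXiv:1705.07576, 2017.

B. Hanin and M. Nica. Products of many large random matrices and gradients in deep neural networks. *Communications in Mathematical Physics*, 376, 2020.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*, 2017.

E. Littwin, B. Myara, S. Sabah, J. Susskind, S. Zhai, and O. Golan. Collegial ensembles. arXiv:2006.07678, 2020.

S. Matzberger and J. Prochno. The information cost of depth in random ReLU networks. arXiv:2612.30696, 2026.

M. Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. *Annals of Probability*, 15, 1987.

D. Ruelle. An inequality for the entropy of differentiable maps. *Boletim da Sociedade Brasileira de Matemática*, 9, 1978.

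R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

S. Xie, R. Girshick, P. Dollár, Z. Tu, and K. He. Aggregated residual transformations for deep neural networks. In *CVPR*, 2017.

## A Proofs in Section 3

Below, $g,g'$ and $G$ have independent standard Gaussian entries. We use four standard facts (Vershynin, 2018; the last is due to Liaw et al., 2017).

- **(F1)** If $f$ is $L$-Lipschitz, then $\mathbb Ee^{\lambda(f(g)-\mathbb Ef(g))}\le e^{K\lambda^2L^2}$.
- **(F2)** If $X$ is an average of $m$ i.i.d. variables of sub-exponential norm at most $K\theta$, then $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{K\lambda^2\theta^2/m}$ for $|\lambda|\le cm/\theta$.
- **(F3)** If $G$ has $p$ columns and $D$ is fixed, then $\mathbb E\|DG\|\le K(\|D\|_F+\|D\|\sqrt p)$.
- **(F4)** If $G$ has $d$ rows and $T$ is bounded, then with probability at least $1-2e^{-s^2}$,
$$\sup_{v\in T}\big|\|Gv\|-\sqrt d\|v\|\big|\le K\Big(\mathbb E\sup_{v\in T}\langle g,v\rangle+s\sup_{v\in T}\|v\|\Big).$$

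### A.1 One branch results

Consider $n\le b$ hidden layers and the trajectory $x_0=x$, $x_l=\phi(W_lx_{l-1})$. Write $\hat x=x/\|x\|$, and let $\hat0$ be a fixed unit vector. Put $\ell(s)=\log\max\{s,1/2\}$. For a sequence $\mathbf v=(v_0,v_1,\dots)$ of unit vectors, define

$$\Sigma_l(\mathbf v)=\sum_{i=1}^l\ell\big(\|\phi(W_iv_{i-1})\|^2\big).$$

The *directions* of $x$ are $u_0=\hat x$ and $u_i=\widehat{\phi(W_iu_{i-1})}$. Its *gains* are $A_i=\|\phi(W_iu_{i-1})\|^2$, and we write $\Sigma_l(x)=\sum_{i\le l}\ell(A_i)$. Then

$$\|x_l\|^2=\|x\|^2A_1\cdots A_l\le\|x\|^2e^{\Sigma_l(x)}, \tag{3}$$

with equality if none of these gains is below $1/2$. For fixed $x$, the gains are independent copies of $A=\frac2m\sum_{i\le m}\phi(g_i)^2$, which has mean $1$ and variance $5/m$.

**Lemma 1.** *For a fixed unit vector $x$ and $1\le r\le q$,*

$$\mathbb P(\min_iA_i<3/4)\le K_*e^{-cm},\qquad \big\|e^{\max_l|\Sigma_l(x)|}\big\|_{L^{8q}}\le K_*,\qquad \big\|\|x_n\|^2-1\big\|_{L^r}\le K_*\sqrt{rb/m}.$$

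*Proof.* The first bound follows from (F2), a union bound and $b\le me^{b/m}$.

The variable $\ell(A)$ is a $K/\sqrt m$-Lipschitz function of $g$. Also $|\mathbb E\ell(A)|\le K/m$, since $|\ell(s)-s+1|\le K(s-1)^2$. By (F1) and Doob's inequality,

$$\mathbb P\big(\max_l|\Sigma_l|>Kb/m+s\big)\le2e^{-cms^2/b}.$$

Integrating gives the second bound, because $qb/m\le8(1+b/m)$. It also gives $\|\Sigma_n\|_{L^{2r}}\le K_*\sqrt{rb/m}$. By (3),

$$\big|\|x_n\|^2-1\big|\le|\Sigma_n|e^{|\Sigma_n|}+\mathbf 1\{\min_iA_i<1/2\}.$$

The third bound follows from Cauchy–Schwarz and $e^{-cm/r}\le K\sqrt{r/m}$. $\square$

**Lemma 2.** *Let $h(x)=x_n$, let $w$ be a point, and let $f$ be a bounded function on a bounded set $T$. For $s\ge0$ and convex nondecreasing $\Phi\ge0$,*

$$\mathbb E\Phi\Big(\sup_{x\in T}\{f(x)+s\langle g,h(x)-h(w)\rangle\}\Big)\le\mathbb E\Phi\Big(\sup_{x\in T}\{f(x)+s\sqrt{A_1\cdots A_n}\,\langle g',x-w\rangle\}\Big),$$

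*where $g$ is independent of $h$, and $g',A_1,\dots,A_n$ are independent.*

*Proof.* Let $\psi,\chi$ be bounded functions on $T$ with $|\psi|\le|\chi|$ and $|\psi(x)-\psi(x')|\le|\chi(x)-\chi(x')|$. The maximum and the sum of the two numbers $\sup(f\pm\psi)$ are at most those of $\sup(f\pm\chi)$. By convexity and monotonicity, a fair sign $\varepsilon$ satisfies

$$\mathbb E\Phi(\sup(f+\varepsilon\psi))\le\mathbb E\Phi(\sup(f+\varepsilon\chi)). \tag{4}$$

Consider one layer with rows $r_i$. Set $\varepsilon_i=\operatorname{sign}g_i$ and $v_i=\varepsilon_ir_i$. The variables $\varepsilon_i,v_i,|g_i|$ are independent, and

$$g_i\phi(r_i\cdot x)=\tfrac12|g_i|\big(v_i\cdot x+\varepsilon_i|v_i\cdot x|\big).$$

Apply (4) to each sign in turn, replacing $|v_i\cdot x|-|v_i\cdot w|$ by $v_i\cdot(x-w)$. The resulting process is $\sum_i\phi(g_i)\,v_i\cdot(x-w)$, which has the law of $\sqrt A\langle g',x-w\rangle$. For $n$ layers, repeat this step from the last layer to the first, conditioning on the earlier layers and on the factors already extracted. $\square$

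Take $f=0$ and $\Phi=\phi^8$. Since $\mathbb E\phi(\langle g,v\rangle)^8$ is a constant multiple of $\|v\|^8$, Lemmas 1 and 2 give

$$\big\|\|h(x)-h(w)\|\big\|_{L^8}\le K_*\|x-w\|,\qquad\Big\|\sup_{\|x-w\|\le\rho}\|h(x)-h(w)\|\Big\|_{L^8}\le K_*\rho\sqrt m. \tag{5}$$

The second bound is for inputs in $\mathbb R^m$.

### A.2 Proof of Theorem 1

Assume $\|\alpha\|=1$ and discard the branches with $a_k=0$. Let $\varepsilon_k$ be independent fair signs. By symmetrization,

$$\|\Delta_{\rm hid}\|_{L^t}\le2\Big\|\sup_{\|x\|=1}\Big|\sum_k\varepsilon_ka_k(Z_k(x)-1)\Big|\Big\|_{L^t}.$$

**Step 1: one input.** Fix a unit vector $x^\circ$, and let $r$ be the smallest even integer with $r\ge t$. Then $r\le\min\{q,3t\}$. By Lemma 1, the even moments of $Z_k(x^\circ)-1$ up to order $r$ are at most those of a centered Gaussian with standard deviation $K_*\sqrt{b/m}$. Expanding the $r$-th power gives

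$$\Big\|\sum_k\varepsilon_ka_k(Z_k(x^\circ)-1)\Big\|_{L^t}\le K_*|a|_2\sqrt{bt/m}. \tag{6}$$

**Step 2: grouping the branches.** Put

$$\gamma_k=a_k\Gamma_k,\qquad\tau=|a|_2\sqrt{\frac m{p+t}},\qquad\sigma=|a|_2\sqrt{\frac{p+t}m}=\frac{|a|_2^2}\tau=\frac{\tau(p+t)}m .$$

Proposition 1(a) gives $\||\gamma|_2^2\|_{L^t}\le K_*|a|_2^2$ and $\||\gamma|_\infty\|_{L^t}\le\||\gamma|_q\|_{L^q}\le K_*|a|_q$. Define

$$I_{-1}=\{k:\gamma_k>\tau\},\qquad I_j=\{k:2^{-j-1}\tau<\gamma_k\le2^{-j}\tau\}\quad(j\ge0).$$

For all $j\ge-1$, we have $\sum_{k\in I_j}\gamma_k\le2^{j+1}|\gamma|_2^2/\tau$.

Let $B_j=\|\sum_{k\in I_j}\gamma_k(W_1^k)^TW_1^k\|$. The first layers are independent of $\gamma$. By (F1) and (F3), the $L^t$ norm of $B_j$ given $\gamma$ is at most $K(\sum_{I_j}\gamma_k+\frac{p+t}m\max_{I_j}\gamma_k)$. Hence

$$\|B_{-1}\|_{L^t}\le K_*\Big(\sigma+|a|_q\frac{p+t}m\Big),\qquad\|B_j\|_{L^t}\le K_*2^j\sigma\quad(j\ge0). \tag{7}$$

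**Step 3: chaining.** Put $\delta_j=2^{1-13j}$ and $\rho_j=2^{-12j}$. Choose $\delta_j$-nets $T_j$ of the sphere with $T_0=\{x^\circ\}$ and $|T_j|\le e^{Kpj}$. Define

$$X_j=\max_{\substack{x\in T_j,\ x'\in T_{j-1}\\ \|x-x'\|\le2\delta_{j-1}}}\Big|\sum_{k:\,\gamma_k\le2^{-j}\tau}\varepsilon_ka_k(Z_k(x)-Z_k(x'))\Big|,\qquad X_j'=\max_{x\in T_j}\sum_{k\in I_j}a_kO_k(x,\rho_j).$$

For $k\in I_j$ with $j\ge0$, telescope $Z_k(x)-Z_k(x^\circ)$ along the points of $T_0,\dots,T_j$ nearest to $x$, and bound the remainder by Proposition 1(c). For $k\in I_{-1}$, use Proposition 1(a). This gives

$$\sup_{\|x\|=1}\Big|\sum_k\varepsilon_ka_k(Z_k(x)-Z_k(x^\circ))\Big|\le2B_{-1}+\sum_{j\ge1}X_j+\sum_{j\ge0}\big(X_j'+16\cdot4^{-j}B_j\big). \tag{8}$$

Fix $j$ and let $\lambda=c2^jm/\tau$ with $c$ small. Every branch occurring in $X_j$ or $X_j'$ has $\lambda\gamma_k\le cm$.

For a pair in the definition of $X_j$, put $\delta=2\delta_{j-1}$ and $\xi_k=\lambda a_k|Z_k(x)-Z_k(x')|\mathbf 1\{\gamma_k\le2^{-j}\tau\}$. Proposition 1(b) gives $\xi_k\le K\lambda^2\gamma_k^2\delta/m+Y_k/2$ with $Y_k$ light. Using $\cosh\xi\le1+\xi^2e^\xi$ and Cauchy–Schwarz,

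$$\mathbb E\big[\cosh(\xi_k)e^{-K\lambda^2\gamma_k^2\delta/m}\big]\le1+\mathbb E[\xi_k^2e^{Y_k/2}]\le1+K_*\lambda^2a_k^2\delta/m.$$

Multiply over the independent branches, sum over the pairs, and use $a_k\le\gamma_k$. We obtain

$$\mathbb E\exp\big(\lambda X_j-K_*\lambda^2|\gamma|_2^2\delta/m\big)\le2|T_j||T_{j-1}|.$$

If $\mathbb Ee^U\le e^M$ with $M\ge0$, then $\|\max\{U,0\}\|_{L^t}\le M+Kt$. Therefore

$$\|X_j\|_{L^t}\le K_*\frac{\lambda|a|_2^2\delta}m+K\frac{pj+t}\lambda\le K_*j2^{-j}\sigma. \tag{9}$$

For $X_j'$, fix $x\in T_j$ and put $\xi_k=\lambda a_kO_k(x,\rho_j)\mathbf 1\{k\in I_j\}$ and $\xi_k^0=K\lambda\gamma_k4^{-j}\mathbf 1\{k\in I_j\}$. Proposition 1(c) gives $\xi_k\le\xi_k^0+Y_k/2$. Now use $e^\xi\le1+\xi e^\xi$, the bound $\mathbf 1\{k\in I_j\}\le2^{j+1}a_k\Gamma_k/\tau$, and Hölder's inequality with exponents $4,4,2$:

$$\mathbb Ee^{\xi_k-\xi_k^0}\le1+\mathbb E[\xi_ke^{Y_k/2}]\le1+K_*\lambda a_k^22^{-j}/\tau.$$

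Since $\sum_k\xi_k^0\le K\lambda2^{-j}|\gamma|_2^2/\tau$, the argument used for (9) gives

$$\|X_j'\|_{L^t}\le K_*(j+1)2^{-j}\sigma. \tag{10}$$

Insert (7), (9) and (10) into (8) and add (6). As $t\le2m$, we have $|a|_qt/m\le K|a|_2\sqrt{bt/m}$. This proves the bound on $\Delta_{\rm hid}$.

**Step 4: the output layer.** Write $\mathcal N(x)=G\Psi(x)/\sqrt d$, where $\Psi(x)=(\alpha_kh^k(x))_k$ and $\|\Psi(x)\|^2=S(x)$. Put

$$E=\sup_{\|x\|=1}\big|\|\mathcal N(x)\|-\sqrt{S(x)}\big|,\qquad M=\sup_{\|x\|\le1}\langle g,\Psi(x)\rangle .$$

Given $\Psi$, both the mean of $M$ and $c\sqrt t\sup_{\|x\|\le1}\|\Psi(x)\|$ are at most the conditional $L^{2t}$ norm of $M$. So (F4) gives $\|E\|_{L^{2t}}\le K\|M\|_{L^{2t}}/\sqrt d$.

Apply Lemma 2 to one branch at a time, with $w=0$ and $f$ equal to the contribution of the other branches. The resulting linear process has the law of $\sqrt{S(x^\circ)}\langle g',x\rangle$, with $g'$ independent of $S(x^\circ)$. By Lemma 1, $\|M\|_{L^{2t}}\le K_*\sqrt{p+t}$. The theorem now follows from

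$$\Delta\le\Delta_{\rm hid}+2E\sqrt{1+\Delta_{\rm hid}}+E^2\le2(\Delta_{\rm hid}+E+E^2).\qquad\square$$

### A.3 Proof of Theorem 2

Assume $\|\alpha\|=1$. We repeatedly use $\mathbb E|X|\ge\|X\|_{L^2}^3/\|X\|_{L^4}^2$. We first show that if $H$ is positive semidefinite and $G$ has $p$ columns, then

$$\mathbb E\|G^THG-I\|\ge c\big(\sqrt p\|H\|_F+p\|H\|\big). \tag{11}$$

Put $X=G^THG-(\operatorname{tr}H)I$. By Jensen's inequality, $\mathbb E\|X\|\le2\mathbb E\|G^THG-I\|$. We have $\mathbb E\|Xe_1\|^2=(p+1)\|H\|_F^2$. The entries of $X$ are quadratic Gaussian polynomials, so the $L^4$ and $L^2$ norms of $\|Xe_1\|$ are comparable. This gives the first term. For the second, diagonalize $H$ and average over all rows of $G$ except the one with the largest weight. This gives $\mathbb E\|X\|\ge\|H\|\,\mathbb E|\chi_p^2-1|\ge cp\|H\|$.

*Part 1.* Averaging over the output layer gives $\mathbb E\Delta\ge\mathbb E\Delta_{\rm hid}$. Given the first layers, the mean of $(S(x)+S(-x))/2$ is

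$$\tfrac12\sum_ka_k\|W_1^kx\|^2=x^TG^THGx,$$

where $H$ is diagonal and contains each $a_k/m$ exactly $m$ times. Jensen's inequality and (11) give both terms in $p$. Next,

$$\operatorname{Var}S(x^\circ)=|a|_2^2\big((1+5/m)^{b-1}-1\big)\ge|a|_2^2b/m.$$

Expanding the fourth moment and using Lemma 1 gives $\|S(x^\circ)-1\|_{L^4}\le K|a|_2\sqrt{b/m}$. This yields the term in $b$.

*Part 2.* The variable $\|\mathcal N(x^\circ)\|^2$ has the law of $S(x^\circ)\chi_d^2/d$ with independent factors. Hence $\mathbb E\Delta\ge\mathbb E|\chi_d^2/d-1|\ge c/\sqrt d$.

For $b=2$, write $\mathcal N(x)=B\phi(Gx)$, where $B$ is independent of $G$, has $d$ rows, and satisfies $\mathbb E\|B\|_F^2=2$. With the absolute value taken coordinatewise,

$$\tfrac12\big(\|\mathcal N(x)\|^2+\|\mathcal N(-x)\|^2\big)=\tfrac14\big(\|BGx\|^2+\|B|Gx|\|^2\big).$$

Replacing $(B,G)$ by $(BJ,JG)$ for a diagonal sign matrix $J$ preserves the law. Averaging the right side over $J$ gives $x^TG^THGx$, with $4H=B^TB+\operatorname{diag}(B^TB)$. Since $B$ has rank at most $d$, we have $4\|H\|_F\ge\|B\|_F^2/\sqrt d$ and $4\|H\|\ge\|B\|_F^2/d$. Apply (11) given $B$.

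*Part 3.* By Cauchy–Schwarz, $4\mathbb E(\sqrt A-1)^2\ge(\mathbb E|A-1|)^2\ge c/m$. Thus $\mathbb E\sqrt A=1-\frac12\mathbb E(\sqrt A-1)^2\le e^{-c/m}$. The triangle inequality gives $\mathbb E\|\mathcal N(x)\|\le|\alpha|_1(\mathbb E\sqrt A)^{b-1}\|x\|$, and $|\alpha|_1\le\sqrt C$. $\square$

## B Proofs in Section 4

We keep the notation of Appendix A.1 and use only Lemmas 1 and 2 and the standard facts from Appendix A.

### B.1 Two trajectories

Let $(\mathcal F_l)$ be a filtration such that $W_l$ is $\mathcal F_l$-measurable and independent of $\mathcal F_{l-1}$. Let $(u_l)$ be the directions of a fixed unit vector $u$, and let $\mathbf v$ be any adapted sequence of unit vectors. Its *defects* are

$$\eta_0=\|v_0-u\|,\qquad\eta_l=\big\|v_l-\widehat{\phi(W_lv_{l-1})}\big\|.$$

**Lemma 3.** *For $\eta>0$ and $s\ge0$, with probability at least $1-K_*e^{-s}$, every $l\le n$ with $\sum_{i<l}\eta_i\le\eta$ satisfies*

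$$|\Sigma_l(\mathbf v)-\Sigma_l(u)|\le K\big(\sqrt{\eta s/m}+s/m\big).$$

*Proof.* Consider one layer and unit vectors $u,v$ with angle $\vartheta$ and distance $\theta>0$. Put

$$U=\phi(Wu),\quad V=\phi(Wv),\quad\theta'=\|\hat U-\hat V\|,\quad\xi=\ell(\|V\|^2)-\ell(\|U\|^2).$$

The variable $\xi$ is symmetric, and $|\xi|\le2\big|\|V\|^2-\|U\|^2\big|$. The last difference is an average of centered variables of sub-exponential norm at most $K\theta$. By (F2),

$$\mathbb Ee^{\lambda\xi}=\mathbb E\cosh(\lambda\xi)\le e^{K\lambda^2\theta^2/m}\qquad(|\lambda|\le cm). \tag{12}$$

The formula $\mathbb E\langle U,V\rangle=(\sin\vartheta+(\pi-\vartheta)\cos\vartheta)/\pi$ of Cho & Saul (2009) gives

$$\mathbb E\|U-V\|^2=\theta^2-\frac2\pi\int_0^\vartheta r\sin r\,dr\le\theta^2-\frac{2\theta^3}{3\pi},$$

where we used $r\ge2\sin(r/2)$. Let $\mathcal G=\{\|U\|^2,\|V\|^2\ge1/2\}$, so that $\mathbb P(\mathcal G^c)\le2e^{-cm}$. Put $\psi(r)=1/\max\{r,1/2\}$. On $\mathcal G$ we have $\theta'^2\le\|U-V\|^2/(\|U\|\|V\|)$, and the weighted AM–GM inequality gives $\theta'\le\theta X$, where

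$$X=\frac{\|U-V\|^2}{2\theta^2}+\frac{\psi(\|U\|^2)}4+\frac{\psi(\|V\|^2)}4 .$$

Since $\psi(r)\le2-r+2(r-1)^2$ for $r\ge0$, we have $\mathbb EX\le1-\theta/10+5/m$. Apply (F2) to the first term of $X$ and (F1) to the other two, and combine them by Hölder's inequality. For $0\le\mu\le cm$ with $c$ small, this gives

$$\mathbb Ee^{\mu(\theta'-\theta)}\le e^{-\mu\theta^2/10+5\mu\theta/m+K\mu^2\theta^2/m}+e^{2\mu}\mathbb P(\mathcal G^c)\le e^{-\mu\theta^2/20+K/m}. \tag{13}$$

The last step uses $5\theta/m\le\theta^2/40+250/m^2$ and $\theta\le2$.

Take $\mu=K_1\lambda^2/m$ with $K_1$ large, and $|\lambda|\le c_1m$ with $c_1$ small. Cauchy–Schwarz, (12) and (13) give $\mathbb Ee^{\lambda\xi+\mu(\theta'-\theta)}\le e^{K/m}$. This also holds trivially when $\theta=0$.

Apply this at layer $i$ to $u_{i-1},v_{i-1}$, and call the corresponding quantities $\xi_i,\theta_{i-1},\theta_i'$. Then

$$\exp\sum_{i=1}^l\big(\lambda\xi_i+\mu(\theta_i'-\theta_{i-1})-K/m\big)$$

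is a nonnegative supermartingale starting at $1$. It stays below $e^s$ with probability at least $1-e^{-s}$. Since $\theta_i\le\theta_i'+\eta_i$, we have $\sum_{i=1}^l(\theta_i'-\theta_{i-1})\ge-\sum_{i<l}\eta_i$. On that event, every admissible $l$ satisfies

$$\lambda(\Sigma_l(\mathbf v)-\Sigma_l(u))\le K_1\lambda^2\eta/m+s+Kb/m.$$

Using the level $e^{s-Kb/m}$ instead removes the last term and multiplies the failure probability by $K_*$. Choose $\lambda=\pm\min\{c_1m,\sqrt{ms/\eta}\}$. $\square$

### B.2 A ball of trajectories

In this subsection all $n$ layers are $m\times m$.

**Lemma 4.** *Fix unit vectors $u,w\in\mathbb R^m$, $L\ge2$ and $s\ge0$. With probability at least $1-K_*e^{-s}$,*

$$|\Sigma_l(x)-\Sigma_l(u)|\le K\big(\|u-w\|+1/L+s/m\big) \tag{14}$$

*for all $l\le n$ and all $x$ such that $\|x-w\|\le L^{-6}$ and $\|x_i\|\ge1/L$ for $0\le i<l$.*

*Proof.* **Step 1: a random trajectory.** Put $\kappa_i=L+i$. Define $\pi_i(r)=\frac12e^{-\kappa_i^4r^2}$ for $r\le0$, and $\pi_i(r)=1-\pi_i(-r)$ for $r>0$. With an independent Gaussian vector $g$, set

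$$y_0=w+\frac{g}{L^5\sqrt{2m}},\qquad\zeta_i=\sqrt{m/2}\,W_i\hat y_{i-1},\qquad y_i=D_iW_iy_{i-1}.$$

Here $D_i$ is a diagonal $0$–$1$ matrix. Its $j$-th entry equals $1$ with probability $\pi_i(\zeta_{ij})$, using a fresh independent coin. The sequence $\mathbf v=(\hat y_i)$ is adapted in the sense of Lemma 3, and the $\zeta_i$ are independent standard Gaussian vectors. Define

$$M_i=W_iD_{i-1}W_{i-1}\cdots D_1W_1,\qquad\beta_i=L^{-10}\kappa_i^8,\qquad Q=\sum_{i=1}^n\beta_iM_i^TM_i,$$

$$\Pi=\prod_{i=1}^n\prod_{j=1}^m\big(1+e^{-\kappa_i^4\zeta_{ij}^2}\big).$$

Each factor of $\Pi$ has fourth moment at most $1+15\kappa_i^{-2}$, and $\sum_{i\ge1}\kappa_i^{-2}\le1/L$. Hence

$$\mathbb E\Pi^4\le e^{15m/L}. \tag{15}$$

**Step 2: the determinant.** We claim that

$$\mathbb E\det(I+Q)\le K_*e^{Km/L}. \tag{16}$$

Fix $g$ and a gate pattern $(D_i)$. Replace $W_i$ by $J_iW_iJ_{i-1}$, where the $J_i$ are diagonal sign matrices and $J_0=I$. This preserves both $Q$ and the law of the weights. Average the conditional probability of the pattern over $J_n$, then $J_{n-1}$, and so on. Since $\pi_i(r)+\pi_i(-r)=1$, the result is $2^{-mn}$. In (16), we may therefore take the gates to be fair coins independent of the weights.

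Let $H$ be a fixed positive semidefinite matrix, and let $\mathsf e_k(H)$ be the $k$-th elementary symmetric polynomial of its eigenvalues. The expected Gram determinant of $k$ rows of a layer $W$ is $2^k\prod_{j<k}(1-j/m)$. Diagonalizing $H$ and expanding in principal minors gives, for $r,\lambda\ge0$,

$$\mathbb E\det(I+rW^THW)=\sum_{k=0}^m(2r)^k\mathsf e_k(H)\prod_{j<k}\Big(1-\frac jm\Big)\le e^{m\lambda^2+1/m}\det(I+2re^{-\lambda}H).$$

Here we used $\lambda k-k(k-1)/(2m)\le m\lambda^2+1/m$. For fair gates, the same expansion gives $\mathbb E\det(I+2rDHD)=\det(I+rH)$.

Set $Q_n=0$ and $Q_{i-1}=W_i^T(\beta_iI+D_iQ_iD_i)W_i$, so that $Q_0=Q$. Put $r_i=(L/\kappa_i)^{10}$ and $\lambda_i=\log(r_{i-1}/r_i)\le10/\kappa_{i-1}$. The two formulas above, together with $\det((1+z)I+H)\le(1+z)^m\det(I+H)$ for $z\ge0$, yield

$$\mathbb E\det(I+r_{i-1}Q_{i-1})\le e^{m\lambda_i^2+1/m}(1+2r_i\beta_i)^m\,\mathbb E\det(I+r_iQ_i).$$

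Since $r_0=1$ and $r_i\beta_i=\kappa_i^{-2}$, iterating proves (16).

**Step 3: following a prescribed trajectory.** Fix the weights, and let $(x,l)$ satisfy the conditions of the lemma. Let $D_i^*$ be the true gates of $x$, and form $Q^*=\sum_{i\le l}\beta_i(M_i^*)^TM_i^*$ with these gates. Consider the event

$$\mathcal E=\big\{(y_0-x)^T(I+Q^*)(y_0-x)\le L^{-10}\big\}\cap\{D_i=D_i^*\text{ for }1\le i<l\}.$$

The first condition says that $g\in\mathcal K+z$, where $\mathcal K=\{v:v^T(I+Q^*)v\le2m\}$ and $z=L^5\sqrt{2m}(x-w)$. Since $\mathcal K$ is symmetric and $\|z\|^2\le2m/L^2$,

$$\mathbb P(g\in\mathcal K+z)\ge e^{-m/L^2}\,\mathbb E\big[e^{-g^TQ^*g/2};\,g\in\mathcal K\big]\ge\tfrac12e^{-m/L}\det(I+Q^*)^{-1/2}. \tag{17}$$

The last step is a change of variables together with $\mathbb P(\chi_m^2\le2m)\ge1/2$.

Suppose that this first condition holds and that the gates before layer $i\le l$ are correct. Then

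$$\|W_i(y_{i-1}-x_{i-1})\|\le L^{-5}\beta_i^{-1/2}=\kappa_i^{-4},\qquad\|y_{i-1}-x_{i-1}\|\le\kappa_{i-1}^{-4}. \tag{18}$$

In particular, $\|y_{i-1}\|\ge1/(2L)$. The vector $\zeta_i^*=\sqrt{m/2}\,W_ix_{i-1}/\|y_{i-1}\|$ has the signs that determine $D_i^*$, and $\|\zeta_i-\zeta_i^*\|^2\le2m\kappa_i^{-6}$.

Gate $j$ is correct with probability $\pi_i(r)$, where $r=\pm\zeta_{ij}$. If $r\ge0$, then $\pi_i(r)(1+e^{-\kappa_i^4r^2})\ge1$. If $r<0$, this product is at least $e^{-2\kappa_i^4r^2}$, and $|r|\le|\zeta_{ij}-\zeta_{ij}^*|$. So the probability that $D_i=D_i^*$, multiplied by the factors of $\Pi$ from layer $i$, is at least $e^{-4m/\kappa_i^2}$.

On $\mathcal E$ we have $Q\succeq Q^*$, and the remaining factors of $\Pi$ are at least $1$. Together with (17), this gives

$$\mathbb E\big[\det(I+Q)^{1/2}\,\Pi\,\mathbf 1_{\mathcal E}\mid W_1,\dots,W_n\big]\ge\tfrac12e^{-5m/L}. \tag{19}$$

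**Step 4: transferring a violation.** We use $\|\hat v-\hat v'\|\le2\|v-v'\|/\|v'\|$. On $\mathcal E$, (18) shows that $y_i$ and $\phi(W_iy_{i-1})$ are both within $\kappa_i^{-3}\|x_i\|$ of $x_i$ for $1\le i<l$. Thus $\eta_i\le4\kappa_i^{-3}$ for these $i$, and $\eta_0\le\|u-w\|+4L^{-5}$. It follows that

$$\sum_{i<l}\eta_i\le\eta:=\|u-w\|+K/L.$$

The function $\ell(r^2)$ is Lipschitz both in $r$ and in $\log r$. In the ratio $\|\phi(W_iy_{i-1})\|/\|y_{i-1}\|$, replace first the denominator by $\|x_{i-1}\|$ and then the numerator by $\|x_i\|$. By (18), the $i$-th summands of $\Sigma_l(\mathbf v)$ and $\Sigma_l(x)$ differ by at most $K\kappa_{i-1}^{-3}$. Hence $|\Sigma_l(\mathbf v)-\Sigma_l(x)|\le K/L$.

Let $\mathcal B$ be the exceptional event of Lemma 3 for this $\eta$ and for $s'=4s+K_2m/L$. Take the constant in (14) large in terms of $K_2$. If $(x,l)$ violates (14), then $\mathcal E\subset\mathcal B$. The event $\mathcal B$ does not depend on $(x,l)$, so (19) and Hölder's inequality give

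$$\mathbb P(\text{some pair violates (14)})\le2e^{5m/L}\big(\mathbb E\det(I+Q)\big)^{1/2}(\mathbb E\Pi^4)^{1/4}\,\mathbb P(\mathcal B)^{1/4}.$$

By (15) and (16), this is at most $K_*e^{-s}$ when $K_2$ is a large absolute constant. $\square$

### B.3 Proof of Proposition 1

Let $F(v)$ be the squared norm of the image of $v\in\mathbb R^m$ under the $n=b-2$ square hidden layers. Thus $Z(x)=F(\phi(W_1x))$. Trajectories refer to these layers unless stated otherwise. Fix a unit vector $e\in\mathbb R^m$ and define

$$\Lambda=\max\Big\{1,\sup_{\|v\|=1}F(v)\Big\},\qquad R=\exp\Big(2\max_{0\le l\le n}|\Sigma_l(e)|\Big),\qquad\Gamma=\Lambda R .$$

**Proof of (a).** The bound on $Z$ is immediate. Lemma 1 gives $\|R\|_{L^{4q}}\le K_*$, so it suffices to show that $\|\Lambda/R\|_{L^{2q}}\le K_*$.

Suppose that a unit vector $v$ has $F(v)>1$, and let $j$ minimize $\|v_j\|$ along its trajectory. Then $j<n$ and $0<\|v_j\|\le1$. The trajectory started from $\hat v_j$ after layer $j$ has all norms at least $1$, and its final squared norm is at least $F(v)$.

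For each fixed $j$, condition on the first $j$ layers and apply Lemma 4 to the others. Take $L=2$, let $u$ be the $j$-th direction of $e$, and let $w$ range over a $2^{-6}$-net of the sphere with at most $129^m$ points. Since $\Sigma_n(e)-\Sigma_j(e)\le\log R$, a union bound and (3) give

$$\mathbb P\big(\log(\Lambda/R)>K(3+s/m)\big)\le K_*\,b\,129^me^{-s}.$$

Integrating gives $\|\Lambda/R\|_{L^r}\le K_*$ for $1\le r\le cm$. As $2q=16m/\min\{b,m\}$, this suffices when $\min\{b,m\}$ exceeds a suitable absolute constant $b_0$. Otherwise, use $\Lambda\le\prod_{l=2}^{b-1}\max\{1,\|W_l\|^2\}$. Since $2q\le16m$, (F1) and (F3) give $\|\Lambda\|_{L^{2q}}\le K^b$. This is at most $K_*$, because $b\le b_0(1+b/m)$.

**A common reduction.** Put $U=\phi(W_1x)$, $V=\phi(W_1x')$, $w=\hat U$ and $L=\rho^{-1/6}$. Define

$$O=\|U\|^2\sup_{\|v-w\|\le\rho}|F(v)-F(w)|\le4\Lambda\|U\|^2.$$

We show that for every $s\ge0$, each of the bounds

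$$|Z(x)-Z(x')|\le K\Gamma\big(\sqrt{\delta s/m}+s/m\big),\qquad O\le K\Gamma(1/L+s/m) \tag{20}$$

fails with probability at most $K_*e^{-s}$. Half the smallest $s$ for which the bound holds is then the required light variable.

Fix a small absolute constant $c_0$. If $s\ge c_0m$, then (F2) shows that each of $\|U\|^2$ and, for unit $x'$, $\|V\|^2$ is at most $Ks/m$ except with probability $e^{-s}$. This implies (20). We may thus assume $s\le c_0m$ and discard the events of probability $K_*e^{-cm}$ that appear below.

**Proof of (b).** Apply Lemmas 1 and 3 to $x,x'$ through all $b-1$ hidden layers. We may assume that no gain is below $3/4$ and that $\|U\|^2,\|V\|^2\le2$. Then

$$|Z(x)-Z(x')|\le2\Lambda\,|\Sigma_{b-1}(x)-\Sigma_{b-1}(x')|,$$

and Lemma 3 with $\eta=\delta$ gives the first bound in (20).

Since $q\ge8$, Hölder's inequality gives $\|Z(x)-Z(x')\|_{L^4}\le K_*(\sqrt{\delta/m}+1/m)$. By (5) and Lemma 1, the same norm is at most $K_*\delta$. Now use $\min\{1/m,\delta\}\le\sqrt{\delta/m}$.

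**Proof of (c).** If $\|V-U\|\le\rho\|U\|$, then $|F(V)-F(U)|\le O$. Otherwise $\|U\|,\|V\|\le2\|V-U\|/\rho$, so the difference is at most $4\Lambda\|V-U\|^2/\rho^2$. This proves the first assertion for every $x'$.

For (20), apply Lemmas 1, 3 and 4 to the square layers, conditionally on the first layer. We may assume the following:

- $\|U\|^2\le2$, and all gains of $w$ are at least $3/4$;
- $|\Sigma_l(w)-\Sigma_l(e)|\le1$ for all $l$;
- Lemma 4 holds with $u=w$, if $L\ge2$.

Let $L_0\ge13$ be a large absolute constant. If $L\le L_0$ or $R>L$, then $O\le8\Gamma/R\le8L_0\Gamma/L$, as required. Otherwise, the right side of (14) is $\omega=K(1/L+s/m)\le1/10$, by the choice of $L_0$ and $c_0$.

Let $\|v-w\|\le\rho$. We prove by induction on $l$ that

$$\|v_l\|^2=\|v\|^2e^{\Sigma_l(v)}\ge L^{-2}.$$

This holds at $l=0$. If it holds before $l$, then (14) applies at $l-1$ and at $l$. The $l$-th summand of $\Sigma_l(v)$ is therefore at least $\log(3/4)-1/5>\log(1/2)$. So the gain exceeds $1/2$, and the equality persists. Moreover,

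$$\|v_l\|^2\ge\frac{e^{-1.1}}{4R}\ge\frac1{13L}\ge L^{-2}.$$

This completes the induction. At $l=n$, we obtain

$$|F(v)-F(w)|=F(w)\Big|\|v\|^2e^{\Sigma_n(v)-\Sigma_n(w)}-1\Big|\le K\Lambda(\rho+\omega),$$

which proves the second bound in (20).

It follows that $\|O\|_{L^4}\le K_*(\rho^{1/6}+1/m)$. The second part of (5), applied given the first layer, and the bound $\sqrt{F(v)}+\sqrt{F(w)}\le3\sqrt\Lambda$ also give $\|O\|_{L^4}\le K_*\rho\sqrt m$. Since $\min\{1/m,\rho\sqrt m\}\le\rho^{2/3}\le\rho^{1/6}$, the proof is complete. $\square$
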